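# On Eigenvalue Repulsion at Maximizers of the Largest Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Boyd and Balakrishnan, in the form given by Mitchell and Overton, the largest eigenvalue of a univariate analytic Hermitian family has a Lipschitz second derivative near its maximizers, even where it is multiple. We ask how close to multiple it typically is there. We consider random periodic families with finitely many parameters, in which the matrix and its first derivative can be varied independently and the density satisfies decay and support conditions. For these we determine the exact small-gap exponents at local and at global maximizers. The two differ, and both exceed the von Neumann–Wigner exponent, the global one by a factor of exactly $3/2$ for every multiplicity. For example, at the angle where a complex Gaussian matrix of fixed order attains its numerical radius, the top gap is below $\varepsilon$ with probability of order $\varepsilon^{9/2}$, and the Lipschitz constant exceeds $L$ with probability of order $L^{-9}$. For local maximizers in this Gaussian model, we also prove matching bounds that are uniform in the order of the matrix.

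## 1 Introduction

Let $\mathbb H^n$ be the space of $n\times n$ real symmetric matrices ($\beta=1$) or complex Hermitian matrices ($\beta=2$), with $n\ge2$, and order eigenvalues as $\lambda_1\ge\dots\ge\lambda_n$. For an analytic family $H:\mathbb R\to\mathbb H^n$, write
$$f(t)=\lambda_1(H(t)),\qquad g_j(t)=\lambda_1(H(t))-\lambda_j(H(t)).$$
According to von Neumann and Wigner [vNW29], the matrices whose largest eigenvalue has multiplicity $m$ form a manifold of codimension
$$N=m-1+\tfrac12\beta m(m-1).$$
The probabilistic form of this count is eigenvalue repulsion: for a Gaussian matrix, $\lambda_1-\lambda_m\le\varepsilon$ with probability of order $\varepsilon^N$ [Meh04].

Maximizers of $f$ are special points. Mitchell and Overton [MO22], extending a result of Boyd and Balakrishnan [BB90], showed that $f''$ exists and is Lipschitz near every local maximizer, whatever the multiplicity. This underlies the quadratic convergence of level-set methods for the $\mathcal H_\infty$ norm and the numerical radius. However, neither the neighborhood nor the Lipschitz constant is uniform, and both can deteriorate when $g_2$ is small but positive. This raises a question: *what does the von Neumann–Wigner rule become at a maximizer?*

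We answer it for random periodic families with finitely many parameters. We assume that $H(t)$ and $H'(t)$ can be varied independently, that the density has compact support (or decays rapidly, for linear models), and that it is positive at some family with a unique, nondegenerate, $m$-fold maximum. The expected number of points of each kind below at which $g_m\le\varepsilon$ is then asymptotic to a positive multiple of $\varepsilon^\alpha$. The first row is the classical exponent, included for comparison.

| Kind of point | $\alpha$ | $m=2$, real | $m=2$, complex |
|---|---|---|---|
| a fixed $t$ | $N$ | $2$ | $3$ |
| local minimizers | $N-1$ | $1$ | $2$ |
| local maximizers | $N+\beta(m-1)/2$ | $5/2$ | $4$ |
| global maximizers | $3N/2$ | $3$ | $9/2$ |

Under the same assumptions we find the exact tail exponent of $|f'''|$, the local Lipschitz constant of $f''$, at both kinds of maximizer. For the numerical radius of a Gaussian matrix, we show that the $m=2$ exponent at local maximizers persists as $n\to\infty$, on the natural scale of the spectral edge.

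The closest earlier results concern other choices of $t$. The top gap of a large Gaussian Hermitian matrix at a fixed $t$ is studied in [PS14]. Gaps at avoided crossings are treated in [Wil89, ZK91], and the exponent $N-1$ is essentially the one found there. The distribution of second derivatives of eigenvalues at a fixed $t$ is the subject of [GRMN90] and, at the spectral edge, of [Fyo11]. Klopp and Ralston [KR00] proved the qualitative statement that band edges of periodic Schrödinger operators are generically simple. Bao and Cipolloni [BC25] study the value of the numerical radius of large random matrices. To our knowledge, the last two rows of the table are new.

## 2 Properties of eigenvalue gaps at maximizers

In this section $H$ is deterministic, and $\|H''(t)\|\le M$ for all real $t$, with $M>0$. Given $x\in\mathbb R$, set $\gamma=f(x)$ and choose an orthonormal basis in which
$$H(x)=\gamma I-G,\qquad G=\operatorname{diag}(g_1,\dots,g_n),\qquad 0=g_1\le g_2\le\dots\le g_n.$$
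Let $B=H'(x)$ in this basis, and denote leading $m\times m$ blocks by a superscript $[m]$.

If $g_2>0$, then $f$ is analytic near $x$, and standard perturbation theory [Kat95, Ch. II] gives, at $x$,
$$f'=B_{11},\qquad f''=H''_{11}+2\sum_{j\ge2}\frac{|B_{1j}|^2}{g_j}.\tag{2.1}$$
If also $B_{11}=0$, then with $u=(0,B_{21}/g_2,\dots,B_{n1}/g_n)^{\mathsf T}$,
$$f'''=H'''_{11}+6\operatorname{Re}(H''u)_1+6u^*Bu.\tag{2.2}$$

Local maximality constrains one row of $B$, whereas global maximality constrains all of it.

**Lemma 2.1.**

1. *If $x$ is a local maximizer of $f$ and $g_2>0$, then $-M\le f''(x)\le0$ and $\sum_{j\ge2}|B_{1j}|^2/g_j\le M/2$.*
2. *If $x$ is a global maximizer of $f$, then $|v^*Bv|^2\le2M|v|^2\,v^*Gv$ for all $v$. In particular, $\|B^{[m]}\|^2\le2Mg_m$ for every $m$.*

*Proof.* Part 1 follows from (2.1). Part 2 is Glaeser's inequality [Gla63] applied to a quadratic form. For all real $s$,
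$$0\le v^*(\gamma I-H(x+s))v\le v^*Gv-s\,v^*Bv+\tfrac12Ms^2|v|^2,$$
so the discriminant of the right-hand side is nonpositive. ∎

This gives a quantitative, dimension-free complement to the theorem of [BB90, MO22].

**Theorem 2.2.** *Suppose that $g=g_2(x)>0$.*

1. *If $x$ is a local maximizer, then $|f'''(x)|\le\|H'''(x)\|+3\sqrt2\,M^{3/2}g^{-1/2}+3M\|B\|g^{-1}$.*
2. *If $x$ is a global maximizer, then $|f'''(x)|\le\|H'''(x)\|+6\sqrt2\,M^{3/2}g^{-1/2}$.*
3. *Let $x$ be a global maximizer and let $r\le\frac14\sqrt{g/M}$. If $H$ extends holomorphically to the disk of radius $r$ about $x$, with $\|H''\|\le M$ there, then $f$ extends holomorphically to that disk.*

*Proof.* By Lemma 2.1, $u^*Gu\le M/2$, and so $|u|^2\le M/(2g)$. Part 1 now follows from (2.2). At a global maximizer the lemma also gives $|u^*Bu|\le M|u|$, which proves part 2.

For part 3, let $Q(z)=\gamma I-H(x+z)$ and $W=G+gI$. Lemma 2.1 and the arithmetic–geometric mean inequality give $|v^*Bv|\le\sqrt{M/(2g)}\;v^*Wv$. Hence, for $|z|<r$ and $\tau=|z|\sqrt{M/(2g)}$,
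$$\|W^{-1/2}(Q(z)-G)W^{-1/2}\|\le\tau+\tau^2<\tfrac14.$$
For $|\zeta|=g/2$ we have $\|W^{1/2}(G-\zeta I)^{-1}W^{1/2}\|\le4$, so $Q(z)-\zeta I$ is invertible. Thus exactly one eigenvalue of $Q(z)$ lies in $|\zeta|<g/2$, and it is holomorphic in $z$. For real $z$ we have $Q(z)\succeq0$, so this eigenvalue is the smallest one, namely $\gamma-f(x+z)$. ∎

At an arbitrary point, perturbation theory guarantees only a radius of order $g/\|B\|$.

**Remark 2.3.** The family
$$H(t)=\begin{pmatrix}-t^2&bt\\ \bar bt&-g+at-t^2\end{pmatrix},\qquad g>0,$$
shows the mechanism behind our results. The origin is a nondegenerate local maximizer exactly when $|b|^2<g$, and a global maximizer exactly when $|b|^2+a^2/4\le g$. The first condition confines $\beta$ real parameters to size $\sqrt g$, and the second confines $\beta+1$. Also, $f'''(0)=6a|b|^2/g^2$. Taking $|b|^2=g/2$, with $a=1$ or $a=\sqrt g$, shows that the powers $g^{-1}$ and $g^{-1/2}$ in Theorem 2.2 are sharp.

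## 3 Repulsion exponents for random families

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, let $\mathcal P\subseteq\mathbb R^k$ be open, and let $H_p(t)\in\mathbb H^n$ be real analytic in $(p,t)\in\mathcal P\times\mathbb T$. The parameter $p$ is random, with a continuous density $\rho$. Throughout this section we assume the following.

- **(A1)** For every $t$, the map $p\mapsto(H_p(t),H_p'(t))\in\mathbb H^n\times\mathbb H^n$ is a submersion.
- **(A2)** Either $\rho$ has compact support in $\mathcal P$, or $\mathcal P=\mathbb R^k$, $H_p$ is linear in $p$, and $\rho$ decays faster than every power of $|p|$.

Lower bounds need a further assumption, since the support of $\rho$ could avoid multiple eigenvalues altogether.

- **(A3)$_m$** For some $p_0$ with $\rho(p_0)>0$, the function $f$ has a unique global maximizer $x_0\in\mathbb T$, the largest eigenvalue has multiplicity exactly $m$ there, and $f''(x_0)<0$.

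The second derivative in (A3)$_m$ exists by [MO22].

We write $E_{\min}[\,\cdot\,]$, $E_{\rm loc}[\,\cdot\,]$ and $E_{\rm glob}[\,\cdot\,]$ for the expected number of local minimizers, local maximizers and global maximizers of $f$ in $\mathbb T$ that satisfy the condition in brackets. When the global maximizer is almost surely unique, $E_{\rm glob}$ is a probability. From now on
$$M=M(p)=1+\max_{0\le j\le3}\max_t\|H_p^{(j)}(t)\|.$$

We first put the Kac–Rice formula [AW09] into suitable coordinates. By (A1), near any point of $\mathcal P\times\mathbb T$ we can complete $(x,H_p(x),H_p'(x))$ to an analytic chart by adjoining a list $w$ of linear functions of $p$. In a chart we write
$$H_p(x)=U(\gamma I-G)U^*,\qquad H'_p(x)=UBU^*,$$
with $U$ orthogonal or unitary and $G$ as before. Then $p$ is an analytic function of $(x,U,\gamma,G,B,w)$.

**Lemma 3.1.** *Almost surely, the eigenvalues of $H_p(t)$ are simple for all $t$, and all critical points of $f$ are nondegenerate. There are finitely many charts, each with a continuous weight $\varrho\ge0$ supported in it, such that for every Borel function $\phi\ge0$,*
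$$\mathbb E\sum_{x:\,f'(x)=0}\phi(p,x)=\sum_{\rm charts}\int\phi\,|f''(x)|\,\varrho\prod_{1\le i<j\le n}(g_j-g_i)^\beta\;dg\,dB\,d\gamma\,dU\,dw\,dx.\tag{3.1}$$
*Here $0=g_1<g_2<\dots<g_n$, the matrix $B$ ranges over $\{B\in\mathbb H^n:B_{11}=0\}$, and $dU$ is Haar measure. Each $\varrho$ decays faster than every power of $|(\gamma,G,B,w)|$, and $M\le C(1+|(\gamma,G,B,w)|)$ on its support. At any $(p,x)$ with $\rho(p)>0$, at least one weight is positive.*

*Proof.* By (A1), the pairs $(p,t)$ with a multiple eigenvalue lie in finitely many manifolds of codimension at least two. Their projection to $\mathcal P$ is therefore null.

At all other pairs, $f'(x)=v^*H_p'(x)v$, with $v$ a unit top eigenvector of $H_p(x)$. So $\nabla_pf'\ne0$ by (A1), and $\{f'=0\}$ is a smooth hypersurface. The area formula for its projection to $\mathcal P$ gives the Kac–Rice identity
$$\mathbb E\sum_{x:\,f'(x)=0}\phi=\int_{\mathbb T}\int_{\mathcal P}\phi\,|f''(x)|\,\delta(f'(x))\,\rho(p)\,dp\,dx.$$
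Taking $\phi$ to be the indicator of $f''=0$ proves nondegeneracy.

In the compactly supported case, take a finite partition of unity on $\operatorname{supp}\rho\times\mathbb T$ subordinate to charts. In the linear case, one chart covers all $p$ and an arc of values of $x$, so a partition of unity in $x$ suffices. Weyl's integration formula for $H_p(x)$ [Meh04] produces the product in (3.1), and $\delta(f')=\delta(B_{11})$. Up to a constant, $\varrho$ is the product of $\rho$, the cutoff and the Jacobian of the chart. Its stated properties follow from (A2). ∎

We now come to the main result.

**Theorem 3.2.** *Assume* (A1) *and* (A2), *and let $2\le m\le n$. As $\varepsilon\to0^+$, each of*
$$\text{(i)}\ \ \frac{E_{\min}[g_m\le\varepsilon]}{\varepsilon^{N-1}},\qquad
\text{(ii)}\ \ \frac{E_{\rm loc}[g_m\le\varepsilon]}{\varepsilon^{N+\beta(m-1)/2}},\qquad
\text{(iii)}\ \ \frac{E_{\rm glob}[g_m\le\varepsilon]}{\varepsilon^{3N/2}}$$
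*converges to a finite limit. If* (A3)$_m$ *holds, all three limits are positive.*

*Proof.* We apply (3.1) with $\phi$ the indicator of the points being counted, and we assume $\varepsilon\le1$.

*Scaling.* In all three cases, substitute $g_j=\varepsilon\hat g_j$ for $j\le m$. The differentials $dg_2\cdots dg_m$ and the factors $(g_j-g_i)^\beta$ with $j\le m$ together contribute $\varepsilon^N$. Then proceed as follows.

- In (i), write $|f''|=\varepsilon^{-1}|\varepsilon f''|$.
- In (ii), substitute $B_{1j}=\sqrt\varepsilon\,\hat B_{1j}$ for $2\le j\le m$. This rescales $\beta(m-1)$ real variables.
- In (iii), substitute $B^{[m]}=\sqrt\varepsilon\,\hat B$. Since $B_{11}=0$, this rescales $N$ real variables.

The resulting powers of $\varepsilon$ are the denominators in the statement. Each quotient is thus a sum of integrals over the rescaled variables $\hat z$ and the remaining variables $y$.

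*Domination.* There are constants $C$ and $a$, independent of $\varepsilon$, such that
$$\text{the integrand is at most } C\varrho M^a,\ \text{ and it vanishes unless } |\hat z|\le CM^a.\tag{3.2}$$
Indeed, $\hat g_j\le1$ for $j\le m$, and $g_j\le2M$ for all $j$. In (i), $|\varepsilon f''|\le M+2M^2/\hat g_2$, and the denominator is absorbed by the factor $\hat g_2^\beta$. In (ii) and (iii), Lemma 2.1 gives $|f''|\le M$ and bounds each rescaled entry of $B$ by $\sqrt{2M}$.

By Lemma 3.1, $\varrho\le C_q(1+|y|)^{-q}M^{-q}$ for every $q$. Hence (3.2) yields an integrable majorant that does not depend on $\varepsilon$.

*Convergence.* Fix $(y,\hat z)$, with $g_{m+1}>0$ if $m<n$. The original coordinates converge to a point that depends only on $y$. If this point is outside the support of $\varrho$, the integrand is eventually zero. Otherwise $p$ is an analytic function of $\sigma=\sqrt\varepsilon$ near $\sigma=0$, and $\varrho$ converges.

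In (i), formula (2.1) gives
$$\varepsilon f''\to2\sum_{j=2}^m|B_{1j}|^2/\hat g_j.$$
In (ii) and (iii), it gives
$$f''\to H''_{11}\big|_{\sigma=0}+2\sum_{j=2}^m\frac{|\hat B_{1j}|^2}{\hat g_j}+2\sum_{j>m}\frac{|B_{1j}|^2}{g_j}.\tag{3.3}$$
In (i) and (ii), the type of the critical point enters only through the positive or negative part of $f''$, so the integrand converges.

In (iii), we must also show that the indicator of global maximality converges. For small $\sigma_0$, the set
$$\{(\sigma,t,v):\ 0\le\sigma\le\sigma_0,\ t\in\mathbb T,\ |v|=1,\ v^*H_{p(\sigma)}(t)v>\gamma\}$$
is semianalytic and relatively compact, so it has finitely many connected components [BM88, §2]. Its projection to the $\sigma$-axis is then a finite union of intervals, and the indicator is constant for all small $\sigma>0$. Dominated convergence now shows that the three limits exist and are finite.

*Positivity.* Choose a chart with $\varrho>0$ at the point $(p_0,x_0)$ of (A3)$_m$. At this point $G^{[m]}=0$, and $B^{[m]}=0$ by Lemma 2.1. For nearby coordinates, set
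$$Q(s)=\gamma I-U^*H_p(x+s)U.$$
The trailing $(n-m)\times(n-m)$ block of $Q(s)$ is positive definite for small $|s|$, and the off-diagonal blocks vanish at $s=0$. The Schur complement of the trailing block (or $Q$ itself, if $m=n$) therefore has the form
$$S(s)=G^{[m]}-sB^{[m]}+s^2K(s),$$
where $K$ is jointly continuous in $s$ and the coordinates.

Since $f''(x_0)<0$, there is $c>0$ such that, at $(p_0,x_0)$, we have $Q(s)\succeq2cs^2I$ for small $|s|$. The same inequality then holds for $S(s)$. By continuity and the uniqueness of $x_0$, there are $s_0>0$ and a neighborhood of the base point throughout which
$$K(s)\succeq cI\ \text{ for }|s|\le s_0,\qquad Q(s)\succ0\ \text{ for }s_0\le|s|\le\pi.$$

Consider coordinates in this neighborhood with $B_{11}=0$ and $g_2>0$. By (2.1),
$$-f''(x)=2K_{11}(0)-2\sum_{j=2}^m\frac{|B_{1j}|^2}{g_j}\ge c\qquad\text{if}\quad\sum_{j=2}^m|B_{1j}|^2\le\tfrac12cg_2.\tag{3.4}$$
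Next, let $v_\perp$ be $v$ with its first entry set to zero. As $B_{11}=0$, we have $|v^*B^{[m]}v|\le2\|B^{[m]}\||v||v_\perp|$. For $|s|\le s_0$, it follows that
$$v^*S(s)v\ge g_2|v_\perp|^2-2|s|\|B^{[m]}\||v||v_\perp|+cs^2|v|^2\ge s^2|v|^2\big(c-\|B^{[m]}\|^2/g_2\big).$$
Consequently,
$$x\text{ is a global maximizer with }-f''(x)\ge c\qquad\text{if}\quad\|B^{[m]}\|^2\le\tfrac12cg_2.\tag{3.5}$$

The conditions in (3.4) and (3.5) are invariant under the scalings used in (ii) and (iii), respectively. The limiting integrands are therefore positive on sets of positive measure. In (i), the limiting integrand is positive for almost all $y$ near the base point. ∎

At a local maximizer, the shape of a small cluster does not depend on the model. The largest eigenvalue repels each of the others with exponent $3\beta/2$, while the others repel one another with the usual exponent $\beta$.

**Corollary 3.3.** *Assume* (A1), (A2) *and* (A3)$_m$. *Normalize the expected counting measure of local maximizers with $g_m\le\varepsilon$ to have mass one. Under this measure, $(g_2,\dots,g_m)/\varepsilon$ converges in law to the distribution on $0<\hat g_2<\dots<\hat g_m<1$ with density proportional to*
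$$\prod_{j=2}^m\hat g_j^{\,3\beta/2}\prod_{2\le i<j\le m}(\hat g_j-\hat g_i)^\beta.$$

*Proof.* Insert a bounded continuous function of $\hat g$ into the proof of (ii). Apart from this function, the limiting integrand depends on $\hat g$ only through $\prod_{1\le i<j\le m}(\hat g_j-\hat g_i)^\beta$ and (3.3). Substituting $\hat B_{1j}=\hat g_j^{1/2}b_j$ removes the second dependence and contributes the factor $\prod_{j=2}^m\hat g_j^{\beta/2}$. ∎

We now return to the Lipschitz constant of $f''$. Almost surely, its best value on shrinking neighborhoods of $x$ tends to $|f'''(x)|$.

**Theorem 3.4.** *Assume* (A1) *and* (A2). *As $L\to\infty$, both*
$$L^{1+3\beta/2}\,E_{\rm loc}\big[|f'''|>L\big]\qquad\text{and}\qquad L^{3(\beta+1)}\,E_{\rm glob}\big[|f'''|>L\big]$$
*converge to finite limits. If* (A3)$_2$ *holds, both limits are positive.*

*Proof.* Use the scalings (ii) and (iii) with $m=2$, taking $\varepsilon=L^{-1}$ and $\varepsilon=L^{-2}$, respectively. Now $\hat g_2$ ranges over $(0,\infty)$.

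Since $g_2\le2M$, Theorem 2.2 gives $|f'''|\le CM^2/g_2$ in the local case and $|f'''|\le CM^{3/2}/\sqrt{g_2}$ in the global case. In both cases, $|f'''|>L$ forces $\hat g_2\le CM^3$. Together with Lemma 2.1, this shows that (3.2) still holds.

Let $\hat u=\hat B_{21}/\hat g_2$, so that $u_2=\varepsilon^{-1/2}\hat u$ in (2.2). In the two cases, $f'''/L$ converges to
$$6|\hat u|^2B_{22}\qquad\text{and}\qquad6|\hat u|^2\hat B_{22}+\operatorname{Re}(\nu\hat u),$$
respectively, where $\nu$ depends only on $y$. These limits are affine in $B_{22}$ and $\hat B_{22}$, with slope nonzero almost everywhere. So they take the values $0$ and $\pm1$ only on a null set. The indicator of $|f'''|>L$ therefore converges almost everywhere, and dominated convergence applies.

For positivity, write the rescaled entries of $B$ as $\hat g_2^{1/2}b$, with $b$ small enough for (3.4) or (3.5) to apply. The two limits above become $\hat g_2^{-1}$ and $\hat g_2^{-1/2}$ times functions of $(y,b)$ that are nonzero almost everywhere. They exceed one in modulus once $\hat g_2$ is small enough, and Fubini's theorem completes the proof. ∎

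## 4 Repulsion in applications

### 4.1 The $\mathcal H_\infty$ norm

Consider a transfer matrix $F(\lambda)=\mathsf C(\lambda I-\mathsf A)^{-1}\mathsf B+\mathsf D$ with complex data, $n\ge2$ inputs, at least $n$ outputs and at least $n$ states. Let $\mathcal P$ be the open set of systems for which $\mathsf A$ is stable, $\mathsf B$ has rank $n$, and $F(\mathrm i\omega)$ has rank $n$ for all $\omega\in\mathbb R\cup\{\infty\}$. Set $\omega=\tan(t/2)$ and $H(t)=F(\mathrm i\omega)^*F(\mathrm i\omega)$, so that $\max f$ is the squared $\mathcal H_\infty$ norm.

**Corollary 4.1.** *Suppose the system has a continuous density with compact support in $\mathcal P$. Almost surely, its $\mathcal H_\infty$ norm is attained at a single frequency. The two largest singular values at that frequency satisfy $\mathbb P(\sigma_1-\sigma_2\le\varepsilon)=O(\varepsilon^{9/2})$, and this order is exact if* (A3)$_2$ *holds.*

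*Proof.* The $t$-derivative of $X=(\mathrm i\omega I-\mathsf A)^{-1}\mathsf B$ is
$$-\tfrac{\mathrm i}2\big(\mathrm i\sin(t/2)I-\cos(t/2)\mathsf A\big)^{-2}\mathsf B,$$
which has rank $n$. So varying $\mathsf C$ and $\mathsf D$ varies $F$ and $dF/dt$ arbitrarily at any given $t$. As $F$ has full column rank, (A1) follows.

The norm is locally Lipschitz in the data, and hence differentiable almost everywhere. At a point of differentiability, every maximizing frequency, with top singular vectors $u$ and $v$, gives a smooth minorant $\operatorname{Re}u^*F(\mathrm i\omega)v$ with the same gradient. Its $\mathsf D$- and $\mathsf C$-components are $uv^*$ and $uv^*X^*$. These determine $\omega$, because $\mathsf Bv\ne0$.

Finally, $g_2=\sigma_1^2-\sigma_2^2$ is comparable to $\sigma_1-\sigma_2$ on the support of the density, so Theorem 3.2 applies. ∎

For instance, (A3)$_2$ holds if the density is positive at a realization in $\mathcal P$ of $\frac{\lambda+2}{\lambda+1}\operatorname{diag}(I_2,\frac12I_{n-2})$, padded with zero rows.

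### 4.2 The numerical radius

The numerical radius of $Z\in\mathbb C^{n\times n}$ is $\max f$ for the family
$$H(t)=\tfrac12(e^{\mathrm it}Z+e^{-\mathrm it}Z^*)=A_1\cos t+A_2\sin t,\qquad Z=A_1-\mathrm iA_2,\tag{4.1}$$
where $A_1,A_2\in\mathbb H^n$. Here $\beta=2$ corresponds to general $Z$, and $\beta=1$ to complex symmetric $Z$.

**Corollary 4.2.** *Let $(A_1,A_2)$ have a positive, continuous, rapidly decreasing density. Then all the limits in Theorems 3.2 and 3.4 are positive, and the global maximizer $x$ is almost surely unique. In particular, for $\beta=2$ there are $c_1,c_2>0$ such that*
$$\mathbb P\big(g_2(x)\le\varepsilon\big)\sim c_1\varepsilon^{9/2},\qquad\mathbb P\big(|f'''(x)|>L\big)\sim c_2L^{-9}.$$

*Proof.* The pair $(H(t),H'(t))$ is a rotation of $(A_1,A_2)$, so (A1) holds. The matrix $Z=\operatorname{diag}(I_m,0)$ verifies (A3)$_m$. The numerical radius is convex, and hence differentiable almost everywhere. Where it is differentiable, its derivative in the direction $\zeta I$ equals $\operatorname{Re}(e^{\mathrm ix}\zeta)$ for every global maximizer $x$. This determines $x$. ∎

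The corollary covers Gaussian perturbations of any fixed matrix, but its constants depend on $n$. For centered Gaussian matrices, the typical top gap has order $n^{-1/6}$ in the normalization below, and the stronger repulsion is visible on that scale. The proof of the following theorem is in Appendix A.

**Theorem 4.3.** *In* (4.1), *let $A_1$ and $A_2$ be independent, each with density proportional to $\exp(-\beta\operatorname{tr}A^2/4)$. There are absolute constants $c,C>0$ such that the following hold for all $n\ge2$ and $0<s\le1$.*

1. *The expected number of local maximizers of $f$ lies between $cn^{1/6}$ and $Cn^{1/6}$.*
2. $c\,n^{1/6}s^{1+3\beta/2}\le E_{\rm loc}[g_2\le sn^{-1/6}]\le C\,n^{1/6}s^{1+3\beta/2}$.
3. $E_{\rm glob}[g_2\le sn^{-1/6}]\le C\,n^{1/3}s^{3(\beta+1)/2}$.

## 5 Concluding remarks

At a global maximizer, a cluster of top eigenvalues of width $\varepsilon$ forces the derivative of the family, compressed to that cluster, to be $O(\sqrt\varepsilon)$. Each von Neumann–Wigner condition is thus joined by a second condition that costs half as much. A local maximizer imposes these extra conditions on one row only. Under (A1)–(A3), we have shown that this count gives the exact exponents, both for the gaps and for the Lipschitz constant in the theorem of Boyd and Balakrishnan.

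Two cases are not settled here. Real matrices and real systems give families with $H(-t)=\overline{H(t)}$, which violate (A1) at $t=0$, so our theorems do not apply to them. Also, part 3 of Theorem 4.3 has the sharp power of $s$, but we do not claim that its dependence on $n$ is optimal.

## A Proof of Theorem 4.3

Set $\eta=n^{-1/6}$. The family (4.1) is stationary, $H'(t)$ is independent of $H(t)$, and $H''=-H$. By (2.1), the Kac–Rice formula becomes
$$E_{\rm loc}[g_2\le\varepsilon]=\sqrt{\pi\beta}\;\mathbb E\big[\kappa_+\mathbf 1_{g_2\le\varepsilon}\big],\qquad\kappa=\lambda_1-2\sum_{j\ge2}\frac{\xi_j}{\lambda_1-\lambda_j}.\tag{A.1}$$
Here $\lambda_1>\dots>\lambda_n$ have joint density
$$\mu\propto\prod_{i<j}(\lambda_i-\lambda_j)^\beta\,e^{-\beta\sum_j\lambda_j^2/4}.$$
The variables $\xi_j=|B_{1j}|^2$ have law $\chi^2_\beta/\beta$ and are independent of each other and of the eigenvalues. They have mean one and variance at most two, and $\mathbb P(\xi_j\le\tau)$ is comparable to $\tau^{\beta/2}$ for $0<\tau\le1$.

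We use two known facts.

- **(F1)** [LR10] For $0<\delta\le1$, we have $\mathbb P(\lambda_1\ge2\sqrt n(1+\delta))\le Ce^{-n\delta^{3/2}/C}$ and $\mathbb P(\lambda_1\le2\sqrt n(1-\delta))\le Ce^{-n^2\delta^3/C}$.
- **(F2)** [RRV11, Vir14] For each $J$, the vector $((2\sqrt n-\lambda_j)/\eta)_{j\le J}$ converges in law to $(\Lambda_j)_{j\le J}$, where almost surely $\Lambda_1<\Lambda_2<\cdots$ and $\Lambda_j=O(j^{2/3})$.

Each moment of $\lambda_1$ grows at most polynomially in $n$. So (F1) implies that every moment of $\Xi=1+|\lambda_1-2\sqrt n|/\eta$ is bounded uniformly in $n$.

For $h\in\{\eta,2\eta\}$, put $a=\lambda_1+h$ and $v_j=1/(a-\lambda_j)$, and define
$$T_h=\sum_jv_j,\qquad V_h=\sum_jv_j^2,\qquad R_h=a-2T_h,\qquad Y=\Xi+\eta|R_\eta|+\eta|R_{2\eta}|.$$
The next lemma is a real-variable variant of the loop-equation moment argument of Bourgade, Mody and Pain [BMP22].

**Lemma A.1.** *We have $\eta^2V_h\le Y$, and every moment of $Y$ is bounded uniformly in $n$.*

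*Proof.* For $d\ge0$,
$$\frac1{d+\eta}-\frac1{d+2\eta}\ge\frac{\eta}{2(d+\eta)^2}.$$
Summing over $d=\lambda_1-\lambda_j$ gives $\eta V_{2\eta}\le\eta V_\eta\le R_{2\eta}-R_\eta$, which proves the first claim.

Let $P_h=T_h^2-aT_h+n=\frac14(R_h^2-a^2+4n)$. Since $\sqrt n=\eta^{-3}$, we have $\eta^2|a^2-4n|\le C\Xi^2$. Hence
$$\eta^2|P_h|\le CY^2,\qquad Y^2\le C\big(\eta^2|P_\eta|+\eta^2|P_{2\eta}|+\Xi^2\big).\tag{A.2}$$
Also $\eta^3T_h\le CY$, because $T_h=(a-R_h)/2$.

Regard $v=(v_j)$ as a vector field on $\{\lambda_1>\dots>\lambda_n\}$, noting that $v_1=1/h$. The identity $(v_i-v_j)/(\lambda_i-\lambda_j)=v_iv_j$ gives
$$v\cdot\nabla\log\mu=\tfrac\beta2(P_h-V_h).$$
Moreover, $0\le\operatorname{div}v\le V_h$ and $v\cdot\nabla v_j=-v_j^2(v_1-v_j)$. The latter implies
$$|v\cdot\nabla P_h|\le\frac{|R_h|V_h+T_h}{h}.$$

Let $q\ge2$ be even. Since $\mu$ vanishes on the boundary, $\int\operatorname{div}(\mu P_h^{q-1}v)=0$. Therefore
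$$\mathbb EP_h^q\le C_q\,\mathbb E\Big[|P_h|^{q-1}V_h+P_h^{q-2}\,\frac{|R_h|V_h+T_h}{h}\Big]\le C_q\,\eta^{-2q}\,\mathbb EY^{2q-1}.$$
By (A.2), $\mathbb EY^{2q}\le C_q(1+\mathbb EY^{2q-1})$. These moments are finite for each $n$, so Hölder's inequality bounds them uniformly. ∎

*Proof of Theorem 4.3.* Write $g=\lambda_1-\lambda_2$ and $d_j=\lambda_2-\lambda_j$, and let $\mathcal F$ be the $\sigma$-field generated by $\lambda_2,\dots,\lambda_n$. For $u\ge0$, define the increasing functions
$$k(u)=\lambda_2+u-2\sum_{j\ge3}\frac{\xi_j}{u+d_j},\qquad r(u)=\lambda_2+u-2\sum_{j\ge3}\frac1{u+d_j}.$$
Then $\kappa=k(g)-2\xi_2/g$, and $r=\mathbb E_\xi k$, where $\mathbb E_\xi$ averages over the $\xi_j$ only. Given $\mathcal F$, the gap $g$ has a density of the form
$$\pi(u)\propto u^\beta e^{-\psi(u)}\quad(u>0),\qquad\psi'=\tfrac\beta2r.$$

*Upper bounds.* We have $|r(g+\eta)-R_\eta|\le4/\eta$. Given the eigenvalues, $k(g+\eta)$ has variance at most $8V_\eta$. Thus
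$$\eta^2\,\mathbb E_\xi\,k(g+\eta)^2\le CY^2.\tag{A.3}$$
As $\kappa\le k(g+\eta)$, this gives $\mathbb E\kappa_+\le C/\eta$, which is the upper bound in part 1. For the remaining upper bounds we may now assume $s\le\frac12$.

The variable $D=1+\eta(\mathbb E_\xi k(\eta)_+^2)^{1/2}$ is $\mathcal F$-measurable. By monotonicity and (A.3), $D\le CY$. By Jensen's inequality, $r\le D/\eta$ on $[0,\eta]$. So for $u\le\eta/2$, we have $\psi\le\psi(u)+1$ on $[u,u+\eta/(2D)]$. Bounding the normalizing integral of $\pi$ from below by the integral over this interval gives
$$\pi(u)\le Cu^\beta(D/\eta)^{\beta+1}\qquad(0<u\le\eta/2).$$

For $g\le\eta$, we have $\kappa_+\le k(\eta)_+$, and $\kappa>0$ requires $\xi_2<gk(\eta)/2$. Since $1+\beta/2\le2$,
$$\eta\,\mathbb E_\xi\kappa_+\le C\eta\,g^{\beta/2}\,\mathbb E_\xi k(\eta)_+^{1+\beta/2}\le C(g/\eta)^{\beta/2}D^{1+\beta/2}.$$
Integrating against $\pi$ yields
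$$\eta\,\mathbb E\big[\kappa_+\mathbf 1_{g\le s\eta}\mid\mathcal F\big]\le Cs^{1+3\beta/2}D^{2+3\beta/2}.\tag{A.4}$$
With (A.1) and Lemma A.1, this proves the upper bound in part 2.

At a global maximizer we also have $\lambda_2\cos t+B_{22}\sin t\le\lambda_1$ for all $t$. If $g\le s\eta$, this implies
$$B_{22}^2\le\lambda_1^2-\lambda_2^2\le2s\eta\big((\lambda_2)_++\eta\big).$$
The right-hand side is $\mathcal F$-measurable and at most $CsY/\eta^2$. The entry $B_{22}$ has a bounded density and is independent of the eigenvalues and the $\xi_j$. Imposing this condition in the Kac–Rice formula therefore multiplies the bound (A.4) by at most $C\sqrt{sY}/\eta$. Taking expectations proves part 3.

*Lower bounds.* It is enough to prove the lower bound in part 2. By Corollary 4.2 and monotonicity in $s$, it holds for each fixed $n$ with a constant depending on $n$. So we may take $n$ large.

By (F2), the variables $g/\eta$ and $\eta/d_3$ are tight. Also,
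$$\sum_{j\ge3}d_j^{-2}\le\Big(1+\frac{g+\eta}{d_3}\Big)^2V_\eta,\qquad0<r'\le1+2\sum_{j\ge3}d_j^{-2}.$$
Together with Lemma A.1 and $|r(g+\eta)-R_\eta|\le4/\eta$, these inequalities show that $\eta^2\sum_{j\ge3}d_j^{-2}$ and $\eta\,r(0)$ are tight. Hence there is a constant $K\ge1$ such that, with probability at least $\frac34$,
$$|r(0)|\le K/\eta,\qquad\sum_{j\ge3}d_j^{-2}\le K/\eta^2,\qquad\mathbb P(g\le K\eta\mid\mathcal F)\ge\tfrac12.\tag{A.5}$$
For the last condition we have used Markov's inequality.

By (F2), the series $\sum_{j\ge3}(\Lambda_j-\Lambda_2)^{-1}$ diverges almost surely. So there is a fixed $J$ such that, for large $n$ and with probability at least $\frac34$,
$$\sum_{j=3}^Jd_j^{-1}\ge(K+4\sqrt K+1)/\eta.\tag{A.6}$$

We work on the $\mathcal F$-measurable event where (A.5) and (A.6) both hold, which has probability at least $\frac12$. There $|\psi'|\le C/\eta$ on $[0,K\eta]$, and this interval carries at least half the mass of $\pi$. Thus
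$$\pi(u)\ge cu^\beta/\eta^{\beta+1}\qquad(0<u\le\eta).$$

Next, $k(0)=r(0)+2\sum_{j\ge3}(1-\xi_j)/d_j$. With probability bounded below, $\xi_3,\dots,\xi_J$ are all at most $\frac12$. Independently, Chebyshev's inequality shows that the terms with $j>J$ contribute at least $-4\sqrt K/\eta$ to $k(0)$ with probability at least $\frac12$. When both events occur, $k(g)\ge k(0)\ge1/\eta$.

If in addition $\xi_2\le g/(4\eta)$, then $\kappa\ge1/(2\eta)$. So $\eta\,\mathbb E_\xi\kappa_+\ge c(g/\eta)^{\beta/2}$ for $g\le\eta$. Integrating against $\pi$ over $(0,s\eta)$ and using (A.1) completes the proof. ∎
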